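# Certifying almost all quantum many-body states with global control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum simulators can rotate all of their qubits together but cannot address them individually. The observables accessible to such a device form an exponentially small part of operator space, and known protocols for certifying a generic entangled state use site-dependent measurement bases. We prove that addressing is unnecessary. Almost every $n$-qubit state is the unique zero-energy ground state of an observable that can be measured with global $SU(2)$ rotations, and whose excited spectrum lies in $[2/3-o(1),\,1+o(1)]$. As a result, for any fixed $s<2/3$ and every $\epsilon$, only $\mathcal O(1/\epsilon^2)$ copies are needed to distinguish infidelity at most $s\epsilon$ from infidelity at least $\epsilon$. Even with full single-qubit control, no product measurement attains a larger $s$ with a number of copies independent of $n$. We apply the method to random circuits and to multiparameter metrology.

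---

*Introduction.* Randomized measurements extract many properties of a quantum state from few copies [1]. Van Kirk, Cotler, Huang and Lukin asked how much of this power remains when control is limited [2]. Their central example is global $SU(2)$ control, in which every qubit undergoes the same rotation before site-resolved readout. The observables that can be estimated in this way form the *visible space*. They showed that its dimension is $2^n(n^2+7n+8)/8$, out of a total of $4^n$. Their numerical classification of phases suggests that this small space nevertheless says a great deal about a state. This raises a basic question: can a device with only global control verify that it has prepared a given, highly entangled state?

With individual addressing, certification is by now well understood. Huang, Preskill and Soleimanifar certified almost all states using single-qubit measurements on polynomially many copies [3], and adaptive single-qubit measurements can certify every state [4]. Building on Ref. [5], Coladangelo, Li and Slote [6] obtained a constant number of copies and a constant error tolerance for almost all states, as did Du *et al.* [7]. Cao and Bai then found the exact limits of product measurements [8]. For fixed thresholds, a constant number of copies suffices precisely when the ratio of accepted to rejected infidelity is below $2/3$. All of these protocols use site-dependent measurements. For global control, certification protocols were known for certain graph states [9].

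In this Letter we show that global control reaches the optimal ratio $2/3$ for almost all states, with a number of copies independent of system size. The guarantee holds at every precision and against every mixed state. No ancillas, feedback or assumptions on the form of the noise are needed. The measurement does not depend on the target, so one data set can be tested against many targets.

The idea is to replace the projector onto the target, which is far from the visible space, by a visible Hamiltonian whose ground state is the target. We first construct an explicit approximate Hamiltonian by giving each outcome a bounded score. Its spectrum turns out to be set by the measurement channel of Ref. [2], whose two largest eigenvalues are $1$ and $1/3$. Their difference is the gap. We then correct the scores so that the target becomes an exact ground state.

*Fidelity with global control.* We draw $U\in SU(2)$ from the Haar measure, apply $U^{\otimes n}$, and observe $b\in\{0,1\}^n$ with probability $P_\rho(b|U)$. Following Ref. [2], we describe visible observables by their kernels.

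**Definition 1.** *A real function $\mathcal K(U,b)$ is a kernel for the visible observable*
$$
\mathsf W[\mathcal K]=\int dU\sum_b \mathcal K(U,b)\;U^{\dagger\otimes n}|b\rangle\langle b|U^{\otimes n}. \tag{1}
$$

The mean of $\mathcal K$ over outcomes from $\rho$ is $\mathrm{tr}(\rho\,\mathsf W[\mathcal K])$. For a target $|\psi\rangle$ we write $P_\perp=\mathbb 1-|\psi\rangle\langle\psi|$, so that $\mathrm{tr}(\rho P_\perp)$ is the infidelity. "Almost all $\psi$" means all but a fraction $\mathcal O(e^{-3n})$ in Haar measure, for sufficiently large $n$.

The fidelity itself cannot be estimated. The projectors onto $|\phi_\pm\rangle=(|01\rangle\pm i|10\rangle)/\sqrt2$ differ by a multiple of the invisible operator $X\otimes Y-Y\otimes X$ [2]. Hence $|\phi_+\rangle|\varphi\rangle$ and $|\phi_-\rangle|\varphi\rangle$ have identical statistics for every $|\varphi\rangle$. In particular, some targets cannot be certified at all.

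Now let $\psi$ be typical, so that its two-qubit marginal is within $o(1)$ of maximally mixed, and take $|\varphi\rangle\propto\langle\phi_+|\psi\rangle$. The two states above have fidelities $1/4+o(1)$ and $o(1)$ with $\psi$. Mixing each with $\psi$ gives the following.

**Observation 1.** *For almost all $\psi$ and every $\epsilon\in(0,1]$, there are two states with identical global $SU(2)$ statistics and with infidelities $(3/4+o(1))\epsilon$ and $(1-o(1))\epsilon$.*

The most one can ask of global control is therefore to determine the infidelity up to a constant factor.

*Protocol for certifying a state.* Each round uses an independent copy of $\rho$:

1. Choose $U\in SU(2)$ uniformly and apply it to every qubit.
2. Read out the bit string $b$.
3. Compute the target's Born probability $P_\psi(b|U)$ and record the score
$$
\mathcal K_\psi(U,b)=4\exp\!\big[-2^nP_\psi(b|U)\big]-1. \tag{2}
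$$

The score is a bounded relative of the cross-entropy benchmark [10]. Similar nonlinear weights are used in spectral methods for phase retrieval [11].

Heuristically, $x=2^nP_\psi(b|U)$ has density $e^{-x}$ when $\rho$ is unrelated to $\psi$, and density $xe^{-x}$ when $\rho=|\psi\rangle\langle\psi|$. The mean scores are $1$ and $0$. A single-qubit Pauli error leaves the outcome unaffected one third of the time, and so scores $2/3$. Our first theorem shows that no state orthogonal to $\psi$ scores appreciably less.

**Theorem 1.** *Fix $\theta\in(0,1/2)$. There is a constant $C_\theta$ such that, for almost all $\psi$,*
$$
\Big(\frac23-\theta\Big)P_\perp-\frac{C_\theta}{n}\;\le\;\mathsf W[\mathcal K_\psi]\;\le\;(1+\theta)P_\perp+\frac{C_\theta}{n}. \tag{3}
$$

Two features make this harder than the analogous statement for independent random bases [12]. All scores are functions of the same $2^n$ amplitudes, and the operator contains no other randomness. Also, only about $n$ axes on the Bloch sphere give substantially different bases. This is the order of the logarithm of the dimension, where standard matrix concentration bounds stop being small. Appendix B proves a moment bound that overcomes both problems.

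*Number of measurements.* Equation (3) resolves infidelities down to order $1/n$. Our main structural result removes this floor.

**Theorem 2.** *For almost all $\psi$, there is a visible observable $H=\mathsf W[\mathcal K]$ with*
$$
\Big(\frac23-o(1)\Big)P_\perp\;\le\;H\;\le\;(1+o(1))\,P_\perp. \tag{4}
$$
*For every state $\rho$, its kernel satisfies $\mathrm{Var}_\rho[\mathcal K]=\mathcal O\big(1+n\,\mathrm{tr}(\rho P_\perp)\big)$.*

In particular, almost every pure state is the only state, pure or mixed, with its global $SU(2)$ statistics. In the language of convex phase retrieval, $H$ is an exact dual certificate [13]. The two theorems together give the sample complexity.

**Theorem 3.** *Fix $s\in[0,2/3)$. The following holds for almost all $\psi$, simultaneously for all $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. Using*
$$
N=\mathcal O\big(\log(1/\delta)/\epsilon^2\big) \tag{5}
$$
*global $SU(2)$ measurements, one can decide with probability $1-\delta$ whether the infidelity of $\rho$ is at most $s\epsilon$ or at least $\epsilon$. The same data decide this for $M$ such targets if $\delta$ is replaced by $\delta/M$.*

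The range of $s$ is optimal. For fixed thresholds with $s\ge 2/3$, even arbitrary product measurements need $\Omega(n)$ copies for typical targets [8, Theorem 1]. For our measurement, the dependence on $\epsilon$ is optimal up to a logarithm (Appendix E).

Addressing does help at finer tolerances. With it, every fixed $s<1$ is attainable with polynomially many copies [8]. Without it, Observation 1 rules out $s>3/4$ with any number of copies.

*Applications.* Haar-random states cannot be prepared efficiently, so we first extend the explicit protocol to states that can.

**Corollary 1.** *For the output of a nearest-neighbor random circuit of sufficiently large polynomial size, Eq. (3) holds with probability at least $1-e^{-n}$, with a larger constant $C_\theta$.*

A global rotation before readout and the score (2) thus turn random circuit sampling into a two-sided fidelity witness that is valid for any output state. The authors of Ref. [5] conjectured that their test, which addresses individual qubits, extends to random circuits in this way.

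Our second application is parameter estimation. Mao *et al.* showed that independent random Pauli measurements retain a constant fraction of the quantum Fisher information at a typical state [14]. Global control suffices here too, and gives the best constant.

**Corollary 2.** *Fix $\theta>0$. For almost all $\psi$ and every smooth family of pure states through $\psi$, the Fisher information matrix of the global $SU(2)$ measurement at $\psi$ is at least $1/3-\theta$ times the quantum Fisher information matrix. No ensemble of product bases achieves a constant larger than $1/3$.*

*Discussion.* Although the visible space is exponentially small, it contains a gapped parent Hamiltonian for almost every state. For typical states, global control matches individually chosen bases both in constant-copy certification and in worst-direction Fisher information.

Our guarantees are asymptotic, and we have not optimized the rates. They count copies and not classical computation. As in cross-entropy benchmarking, Eq. (2) requires one Born probability per copy, and the kernel of Theorem 2 requires solving a linear system of dimension $2^{n+1}$. It remains open where between $2/3$ and $3/4$ the best tolerance lies when copies are unlimited, and whether Eq. (3) holds for shallow random circuits.

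---

# Appendix

Appendix A collects the geometry of the global $SU(2)$ measurement and the standard Gaussian tools we use. Appendix B bounds visible operators whose kernels are linear in a Gaussian vector. Appendix C passes to nonlinear kernels and proves Theorem 1. Appendix D proves Theorem 2, and Appendix E counts measurements. Appendices F and G treat the two applications.

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that do not depend on $n$, although they may depend on fixed functions and parameters.

## Appendix A: The global $SU(2)$ measurement

### A.1 Notation

Let $D=2^n$. For an outcome $a=(U,b)$, put $|a\rangle=U^{\dagger\otimes n}|b\rangle$. The symbol $\int$ denotes the Haar average over $U$ together with the sum over $b$. We write
$$
x_a=\langle a|x\rangle,\qquad B_{aa}=\langle a|B|a\rangle,\qquad G_{aa'}=\langle a|a'\rangle .
$$
Since $\int|a\rangle\langle a|=\mathbb 1$, we have $\int|x_a|^2=\|x\|^2$ and $\|\int h_a|a\rangle\|^2\le\int|h_a|^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_r$ is the Schatten norm.

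For a complex function $h_a$, define
$$
\mathsf W[h]=\int h_a|a\rangle\langle a|,\qquad \mathsf S[h]=\int h_a|a\rangle\langle\bar a| ,
$$
where a bar on a vector denotes entrywise conjugation. The matrix $\mathsf S[h]$ is symmetric, and $\mathsf S[h]\bar x=\int h_a\overline{x_a}\,|a\rangle$. By Cauchy–Schwarz,
$$
\int|h_a||x_a||x'_a|\le\big\|\mathsf W[|h|]\big\|\,\|x\|\,\|x'\| . \tag{A1}
$$
Both matrices therefore have norm at most $\|\mathsf W[|h|]\|\le\sup|h|$. The adjoint of the map $\mathsf W$ is $B\mapsto B_{aa}$, and the measurement channel is $\mathcal M=\mathsf W\mathsf W^*$.

The axis $u$ of $U$ is defined by $U^\dagger ZU=u\cdot\vec\sigma$. For fixed $U$ and random $U'$, the quantity $\omega=1-|u\cdot u'|$ is uniform on $[0,1]$, and
$$
\mu:=\max_{b,b'}|G_{aa'}|=(1-\omega/2)^{n/2}\le e^{-n\omega/4},\qquad \mathbb E_{U'}\mu\le 4/n . \tag{A2}
$$
The map $U\mapsto|a\rangle$ is $n$-Lipschitz. So there is a set of $\mathcal O(D^7)$ outcomes whose vectors approximate every $|a\rangle$ to within $nD^{-2}$. We call it *the net*.

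### A.2 Overlaps between the bases

Let $\Pi_\ell$ be the Hilbert–Schmidt projection onto the span of Pauli strings of weight at most $\ell$.

**Lemma 1.**

*(a) $\mathcal M$ commutes with $\Pi_\ell$, fixes $\mathbb 1$, and has spectrum in $[0,1/3]$ on traceless operators. For $\ell\ge1$, $\|(1-\Pi_\ell)\mathsf W[h]\|_2^2\le\ell^{-1}\int|h_a|^2$.*

*(b) $\|\mathsf S[h]\|_2^2\le Cn^{-1/6}\int|h_a|^2$.*

*(c) For every $a_0$, $\iint|G_{a_0a}||G_{aa'}|^2|G_{a'a_0}|\le Cn^{-1/4}$.*

*(d) For every $a_0$, $\int|G_{a_0a}|^3\le4/n$.*

*Proof.* (a) Dephasing along $u$ projects onto the span of products of $u\cdot\vec\sigma$ over subsets of sites. On Pauli strings with a given support of size $k$, the channel $\mathcal M$ therefore acts as $\mathbb E_u(uu^T)^{\otimes k}$. For $k=1$ this is $1/3$. In general it has the same norm as the integral operator with kernel $(u\cdot u')^k$. By the Schur test, this norm is at most $\mathbb E|u\cdot u'|^k=1/(k+1)$. The last claim follows from $\mathcal M=\mathsf W\mathsf W^*$.

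(b) The squared norm of the map $\mathsf S$ equals the norm of
$$
\int(|a\rangle\langle a|)^{\otimes2}=\mathbb E_u Q_u^{\otimes n},\qquad Q_u=\tfrac12\big(1+u\cdot\vec\sigma\otimes u\cdot\vec\sigma\big).
$$
The projector $Q_u$ vanishes on the singlet and equals $1-uu^T$ on the triplet space $\mathbb C^3$. The cube of the norm is at most $\mathbb E\|Q_uQ_vQ_w\|^n$, for independent axes $u,v,w$.

Take a real unit vector $x$, and set $y=Q_wx$ and
$$
d^2=1-\|Q_uQ_vQ_wx\|^2=(w\cdot x)^2+(v\cdot y)^2+(u\cdot Q_vy)^2 .
$$
Then $w\cdot y=0$, $|v\cdot y|\le d$, $|u\cdot y|\le\sqrt2\,d$ and $\|y\|^2\ge1-d^2$. The matrix with rows $u,v,w$ has least singular value at least $\frac23|\Delta|$, where $\Delta$ is its determinant. Hence $\frac49\Delta^2(1-d^2)\le3d^2$, which gives $d^2\ge\Delta^2/8$.

Given $u$ and $v$, the variable $\Delta/|u\times v|$ is uniform on $[-1,1]$. Also $\mathbb E|u\times v|^{-1}=\pi/2$. Thus $\mathbb E\|Q_uQ_vQ_w\|^n\le\mathbb Ee^{-n\Delta^2/16}\le Cn^{-1/2}$.

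(c) For fixed axes, the sum over $b,b'$ factorizes over qubits. Let $e_\pm=(1,\pm1)/\sqrt2$. On one qubit, the vector of values $|G_{a_0a}|$ is $e_+\cos\phi+e_-\sin\phi$, where $|\phi|\le\pi/4$ and $|\sin2\phi|=|u_0\cdot u|$. The matrix $|G_{aa'}|^2$ has eigenvectors $e_+,e_-$ with eigenvalues $1$ and $u\cdot u'$. Each factor is thus
$$
\cos\phi\cos\phi'+(u\cdot u')\sin\phi\sin\phi'\le1-\tfrac14\,\omega\,|u_0\cdot u|\,|u_0\cdot u'| .
$$
Each of $\omega$, $|u_0\cdot u|$ and $|u_0\cdot u'|$ is uniform on $[0,1]$. Outside an event of probability at most $3n^{-1/4}$, all three exceed $n^{-1/4}$. The product over qubits is then at most $\exp(-n^{1/4}/4)$.

(d) Use $\sum_b|G_{a_0a}|^3\le\mu$ and (A2). ∎

### A.3 Gaussian tools

Let $g,\gamma\in\mathbb C^D$ be independent standard complex Gaussian vectors, so that $\psi=g/\|g\|$ is Haar random. Inside an expectation, $z$ denotes a standard complex Gaussian scalar. We write $\partial,\bar\partial$ for the Wirtinger derivatives, which satisfy $\mathbb E\,\bar zf=\mathbb E\,\partial f$ and $\mathbb E\,zf=\mathbb E\,\bar\partial f$. A function has *charge* $j$ if $f(e^{i\phi}z)=e^{ij\phi}f(z)$.

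Fix $p=4n$ and put $[\![X]\!]=(\mathbb E\|X\|^p)^{1/p}$. "With high probability" means with probability at least $1-Ce^{-4n}$. By Markov's inequality, $\|X\|\le e[\![X]\!]$ with high probability.

We use the following standard facts. In them, $F$ is a locally Lipschitz map into a finite-dimensional space, with derivative of polynomial growth.

- **Concentration.** If $F$ is real and $L$-Lipschitz, then $\Pr(|F-\mathbb EF|>Lt)\le2e^{-t^2/2}$.
- **Poincaré.** For a Euclidean norm, $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|dF_g(\gamma)\|^2$.
- **Maurey–Pisier** [15, Theorem 2.2]. For any norm, $[\![F(g)-\mathbb EF]\!]\le\frac\pi2[\![dF_g(\gamma)]\!]$.
- **Contraction.** If $A$ is real-linear, $\|A\|\le L$ and $\Phi$ is convex, then $\mathbb E\Phi(A\gamma)\le\mathbb E\Phi(L\gamma)$.
- **Mehler.** If $f$ is orthogonal to $1,z,\bar z$ in Gaussian $L^2$, then $|\mathbb E\overline{f(g_a)}f(g_{a'})|\le|G_{aa'}|^2\,\mathbb E|f|^2$.

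## Appendix B: Visible operators with Gaussian kernels

### B.1 The low-weight part

Let $m=\lceil\sqrt n\,\rceil$. The range of $\Pi_m$ has dimension $K\le(3n+1)^m=2^{o(n)}$. In it, choose Hermitian eigenoperators $B_1=\mathbb 1,B_2,\dots,B_K$ of $\mathcal M$, with $\mathrm{tr}(B_jB_k)=D\delta_{jk}$. Their eigenvalues form a diagonal matrix $\Lambda$, with $\lambda_1=1$ and $0\le\lambda_j\le1/3$ for $j\ge2$.

For $x\in\mathbb C^K$, let $B(x)=\sum_jx_jB_j$. Expanding in Pauli strings gives $\|B(x)\|\le\sqrt K\|x\|$ and $\sum_jB_j^2=K\mathbb 1$. Define $D\times K$ matrices by
$$
J_\gamma x=D^{-1/2}B(x)\gamma,\qquad V_cx=D^{-1/2}\int c_a\,B(x)_{aa}\,|a\rangle .
$$
They satisfy
$$
\|V_c\|\le\sup|c|,\qquad \mathbb E\|J_\gamma x\|^2=\|x\|^2,\qquad \mathbb E\|J_\gamma^\dagger v\|^2=\frac KD\|v\|^2 . \tag{B1}
$$

### B.2 A moment bound

For a random matrix $Y$, define the seminorm $\sigma$ by $\sigma(Y)^2=\max(\|\mathbb EY^\dagger Y\|,\|\mathbb EYY^\dagger\|)$. The noncommutative Khintchine inequality gives $[\![Y]\!]\le C\sqrt n\,\sigma(Y)$ for Gaussian $Y$, which is too weak for us. As in Refs. [16,17], we start from Gaussian integration by parts and show that most terms are small. Here they are small because of the geometry of the axes.

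**Lemma 2.** *Let $c$ be deterministic with $|c_a|\le1$. Let $Y$ be one of $\mathsf W[c_a\gamma_a]$, $\mathsf W[c_a\overline{\gamma_a}]$, $\mathsf S[c_a\gamma_a]$ and $\mathsf S[c_a\overline{\gamma_a}]$. Let $Z$ be a sum of at most two matrices, each of the form $J_\gamma V^\dagger$ or its transpose, with $V$ deterministic and $\|V\|\le1$. Put $\sigma=\sigma(Y-Z)$. Then*
$$
[\![Y-Z]\!]\le C(\sigma^2+1/n)^{1/4}\sqrt{\log n}.
$$
*If $Z=0$, then also $[\![Y]\!]\le C(\sigma^{1/2}+n^{-1/25})$.*

*Proof.* Let $X_1$ and $X_2$ be the Hermitian dilations of $Y$ and $Z$ on $\mathbb C^{2D}$, and let $X=X_1-X_2$. After conjugating $c$ if necessary,
$$
X_1=\int c_a\gamma_a|e_a\rangle\langle f_a|+\text{h.c.}
$$
Here $e_a$ and $f_a$ are copies of $|a\rangle$ or $|\bar a\rangle$ in the two different blocks. For fixed $U$, each family is orthonormal.

The contribution of each $U$ to $X_1$ has $\sigma\le1$, so $\sigma(X_1)\le1$. By (B1), $\sigma(X_2)\le2$. Deterministically, $\|X_1\|\le\|\gamma\|$ and $\|X_2\|\le D^{-1/4}\|\gamma\|$.

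*Step 1: action on measurement vectors.* Let $\eta$ be the supremum of $\|Xv\|$, and $\zeta$ the supremum of $\mathbb E\|Xv\|^2$, over all $v$ of the form $e_a$ or $f_a$. Clearly $\zeta\le\sigma^2$.

We have $X_1f_{a_0}=\int c_a\gamma_a\langle f_a|f_{a_0}\rangle e_a$ and $\mathbb E\gamma_a\overline{\gamma_{a'}}=G_{aa'}$. Hence, without using $|c|\le1$,
$$
\mathbb E\|X_1f_{a_0}\|^2\le\iint|c_a||c_{a'}|\,|G_{a_0a}||G_{aa'}|^2|G_{a'a_0}| , \tag{B2}
$$
and likewise for $e_{a_0}$. If $Z=0$, Lemma 1(c) therefore gives $\zeta\le Cn^{-1/4}$.

The contribution of each $U$ to $X_1f_{a_0}$ has norm at most $\mu\|\gamma\|$. By (A2), each of the functions $\|Xv\|$ is $C/n$-Lipschitz in $\gamma$. Concentration and a union bound over the net give
$$
[\![\eta]\!]\le\sqrt\zeta+C/\sqrt n . \tag{B3}
$$

*Step 2: integration by parts.* Define $\beta(Q,Q')=\mathbb E\,\mathrm{tr}(X'QX'Q')$, where the expectation is over an independent copy $X'$ of $X$. Then
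$$
\mathbb E\,\mathrm{tr}X^p=\sum_{q+q'=p-2}\mathbb E\,\beta(X^q,X^{q'}). \tag{B4}
$$
The form $\beta$ is symmetric, so it suffices to treat $q\le q'$.

We use interpolation between Schatten classes. Suppose a bilinear form is bounded both by $A\|Q\|\|Q'\|_1$ and by $A\nu\|Q\|_2\|Q'\|_2$, where $\nu\le1$. For $r\ge2$ and its conjugate exponent $r'$, the form is then bounded by $A\nu^{2/r}\|Q\|_r\|Q'\|_{r'}$. Taking $r=(p-2)/q$, its absolute value at $(X^q,X^{q'})$ is at most
$$
A\,\nu^{q/(2n)}\,\mathrm{tr}X^{p-2}. \tag{B5}
$$

The self-adjoint map $Q\mapsto\mathbb EX'QX'$ has norm $\sigma^2$ for the operator norm. By duality and interpolation, its norm is at most $\sigma^2$ for every Schatten norm. So for all $q$,
$$
|\beta(X^q,X^{q'})|\le\sigma^2\,\mathrm{tr}X^{p-2}. \tag{B6}
$$
For large $q$ we instead write $\beta=\beta_{11}-\beta_{12}-\beta_{21}+\beta_{22}$, where $\beta_{ij}(Q,Q')=\mathbb E\,\mathrm{tr}(X_i'QX_j'Q')$. By Cauchy–Schwarz, $|\beta_{ij}(Q,Q')|\le4\|Q\|\|Q'\|_1$.

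*Step 3: terms containing $X_2$.* The matrix $X_2'$ is a sum of at most $4K$ terms $D^{-1/2}|\xi\rangle\langle v|$ or their adjoints. Here $v$ is deterministic with $\|v\|\le1$, and $\mathbb E|\xi\rangle\langle\xi|\le K\mathbb 1$. Cauchy–Schwarz gives
$$
\big|\mathbb E\langle v|Q'X_i'Q|\xi\rangle\big|\le\sigma(X_i)\,\|Q'\|\,\sqrt K\,\|Q\|_2 ,
$$
and similarly for the adjoint terms. For $(i,j)\ne(1,1)$, it follows that $|\beta_{ij}(Q,Q')|\le D^{-1/4}\|Q\|_2\|Q'\|_2$. By (B5), these terms contribute at most $C2^{-q/8}\,\mathrm{tr}X^{p-2}$.

*Step 4: distant axes.* We have $\beta_{11}(Q,Q')=\mathbb E_{U,U'}[\Theta(Q,Q')+\Theta(Q',Q)]$, where
$$
\Theta(Q,Q')=\sum_{b,b'}c_aG_{aa'}\overline{c_{a'}}\,\langle f_a|Q|f_{a'}\rangle\langle e_{a'}|Q'|e_a\rangle .
$$
The matrix $(c_aG_{aa'}\overline{c_{a'}})_{b,b'}$ is a contraction with entries of modulus at most $\mu$. Entrywise multiplication by it has norm at most $1$ for the operator norm, and at most $\mu$ for the Hilbert–Schmidt norm. So (B5) applies to both $\Theta$ terms, with $A=1$ and $\nu=\mu$.

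By (A2), each term is at most $e^{-q\omega/8}\,\mathrm{tr}X^{p-2}$. Whenever $\omega\ge16\log n/q$, this is at most $n^{-2}\,\mathrm{tr}X^{p-2}$.

*Step 5: nearby axes.* The remaining pairs $(U,U')$ have probability at most $16\log n/q$. We claim that for all axes and all $q,q'\ge2$ with $q+q'=p-2$,
$$
|\Theta(X^q,X^{q'})|\le\eta^2\,\mathrm{tr}X^{p-4}. \tag{B7}
$$

Let $X=\sum_jx_j|j\rangle\langle j|$ be the spectral decomposition. Define $w^{jk}_U\in\mathbb C^D$ by $w^{jk}_U(b)=c_a\langle f_a|j\rangle\langle k|e_a\rangle$. Since $(G_{aa'})_{b,b'}$ is unitary,
$$
|\Theta(X^q,X^{q'})|\le\sum_{j,k}|x_j|^q|x_k|^{q'}\|w^{jk}_U\|\,\|w^{jk}_{U'}\|\le\sqrt{d_Ud_{U'}},
$$
where
$$
d_U=\sum_b\langle f_a|\,|X|^q|f_a\rangle\,\langle e_a|\,|X|^{q'}|e_a\rangle .
$$
Put $\vartheta=(q-2)/(p-6)$. The spectral measure of $X$ at $f_a$, weighted by $x^2$, has mass at most $\eta^2$. Hölder's inequality for this measure gives
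$$
\langle f_a|\,|X|^q|f_a\rangle\le\eta^{2(1-\vartheta)}\langle f_a|X^{p-4}|f_a\rangle^{\vartheta}.
$$
The same bound holds for $e_a$ and $q'$, with $1-\vartheta$ in place of $\vartheta$. Multiplying the two and applying Hölder's inequality to the sum over $b$ gives $d_U\le\eta^2\,\mathrm{tr}X^{p-4}$. This proves (B7).

*Step 6: conclusion.* We may assume $\sigma>0$, and we know $\sigma\le3$. Let $q_0=2+\lceil8\log_2(4/\sigma)\rceil$. In (B4), use (B6) for $q<q_0$ and Steps 3–5 for $q\ge q_0$. Since $q_0\sigma^2+2^{-q_0/8}\le C\sigma$ and $\sum_{1\le q\le p}1/q\le C\log n$,
$$
\mathbb E\,\mathrm{tr}X^p\le C(\sigma+1/n)\,\mathbb E\,\mathrm{tr}X^{p-2}+C(\log n)^2\,\mathbb E\big[\eta^2\,\mathrm{tr}X^{p-4}\big].
$$
Define $\lambda$ by $\lambda^p=\mathbb E\,\mathrm{tr}X^p/(2D)$. Hölder's inequality and (B3) give
$$
\lambda^4\le C(\sigma+1/n)\lambda^2+C(\log n)^2(\zeta+1/n).
$$
Therefore
$$
[\![X]\!]\le(2D)^{1/p}\lambda\le C\sigma^{1/2}+C(\zeta+1/n)^{1/4}\sqrt{\log n}.
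$$
The two bounds on $\zeta$ from Step 1 give the two claims. ∎

### B.3 Removing the low-weight part

**Lemma 3.** *Uniformly over deterministic $c$ with $|c_a|\le1$, each of the matrices*
$$
\mathsf W[c_a\gamma_a]-J_\gamma V_{\bar c}^\dagger,\qquad \mathsf S[c_a\gamma_a]-J_\gamma V_c^T-V_cJ_\gamma^T,\qquad \mathsf S[c_a\overline{\gamma_a}]
$$
*has $[\![\,\cdot\,]\!]\le Cn^{-1/25}$.*

*Proof.* By Lemma 2, it suffices to show $\sigma^2\le Cn^{-1/6}$ in each case. Let $v$ be a unit vector. We use $\mathbb E\|A\gamma\|^2=\|A\|_2^2$ and the identities
$$
\mathsf W[c_a\gamma_a]\,v=\mathsf W[c_av_a]\,\gamma,\qquad \mathsf W[c_a\gamma_a]^\dagger v=\mathsf S[\overline{c_a}v_a]\,\bar\gamma . \tag{B8}
$$
The definitions give $J_\gamma V_{\bar c}^\dagger v=(\Pi_m\mathsf W[c_av_a])\gamma$. By Lemma 1(a), the first matrix maps $v$ to a vector of mean square norm at most $1/m$. For its adjoint, Lemma 1(b) and (B1) give the bound $Cn^{-1/6}+2K/D$.

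The other two matrices are symmetric, so it suffices to apply them to $\bar v$. We have
$$
\big(\mathsf S[c_a\gamma_a]-J_\gamma V_c^T\big)\bar v=\big((1-\Pi_m)\mathsf W[c_a\overline{v_a}]\big)\gamma,\qquad \mathsf S[c_a\overline{\gamma_a}]\,\bar v=\mathsf S[c_a\overline{v_a}]\,\bar\gamma ,
$$
and $\mathbb E\|V_cJ_\gamma^T\bar v\|^2\le K/D$. Lemma 1(a,b) completes the proof. ∎

## Appendix C: Spectrum of the witness

### C.1 Nonlinear kernels

From now on, write $J=J_g$.

**Lemma 4.** *We have $[\![J^\dagger J-\mathbb 1]\!]\le D^{-1/4}$. If $k:\mathbb C\to\mathbb C$ is Lipschitz and has charge 1, and $\kappa=\mathbb E\,\bar zk(z)$, then $[\![V_{k(g_a)}-\kappa J\Lambda]\!]\le Cn^{-1/2}$.*

*Proof.* Since $V_{g_a}x=D^{-1/2}\mathcal M(B(x))g=J\Lambda x$, we may subtract $\kappa z$ from $k$. After this subtraction, $k$ is orthogonal to $1,z,\bar z$. For a unit vector $x$, Mehler's bound, the Schur test and Lemma 1(d) give
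$$
\mathbb E\|V_{k(g_a)}x\|^2\le\frac CD\iint|B(x)_{aa}|\,|G_{aa'}|^3\,|B(x)_{a'a'}|\le\frac Cn .
$$
Also $\mathbb E\|Jx\|^2=1$. Both $\|V_{k(g_a)}x\|$ and $\|Jx\|$ are $C\sqrt{K/D}$-Lipschitz in $g$.

Take a $1/4$-net of the unit sphere of $\mathbb C^K$, with at most $9^{2K}$ points. On it, the largest deviation from the mean has $L^{2p}$ norm at most $C\sqrt{K(K+p)/D}=D^{-1/2+o(1)}$. Both claims follow. ∎

**Proposition 1 (The measurement channel determines the spectrum).** *Let $f:\mathbb C\to\mathbb C$ be smooth, with bounded first and second derivatives.*

*(a) If $f$ is real with charge 0, and $\kappa=\mathbb E(|z|^2-1)f$, then*
$$
[\![\,\mathsf W[f(g_a)]-(\mathbb Ef)\mathbb 1-\kappa J\Lambda J^\dagger\,]\!]\le Cn^{-1/25}.
$$
*(b) If $f$ has charge 2, and $\kappa=\mathbb E\,\bar z^2f$, then*
$$
[\![\,\mathsf S[f(g_a)]-\kappa J\Lambda J^T\,]\!]\le Cn^{-1/25}.
$$

*Proof.* (a) Let $F(g)=\mathsf W[f(g_a)]-\kappa J\Lambda J^\dagger$. Its mean is $(\mathbb Ef)\mathbb 1-\kappa D^{-1}\sum_j\lambda_jB_j^2$, and the last term has norm $\mathcal O(K/D)$. With $c_a=\partial f(g_a)$,
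$$
dF_g(\gamma)=\big(\mathsf W[c_a\gamma_a]-J_\gamma V_{\bar c}^\dagger\big)+J_\gamma\big(V_{\bar c}-\kappa J\Lambda\big)^\dagger+\text{h.c.}
$$
Lemma 3, applied conditionally on $g$, bounds the first term. The function $k=\bar\partial f$ has charge 1 and satisfies $\mathbb E\bar zk=\kappa$. So Lemma 4 and the independence of $g$ and $\gamma$ bound the second term. The Maurey–Pisier inequality gives the claim.

(b) The function $F(g)=\mathsf S[f(g_a)]-\kappa J\Lambda J^T$ has mean zero by phase symmetry. With $c_a=\partial f(g_a)$ and $E=V_c-\kappa J\Lambda$,
$$
dF_g(\gamma)=\big(\mathsf S[c_a\gamma_a]-J_\gamma V_c^T-V_cJ_\gamma^T\big)+\mathsf S[\bar\partial f(g_a)\overline{\gamma_a}]+J_\gamma E^T+EJ_\gamma^T .
$$
Now $k=\partial f$ has charge 1 and satisfies $\mathbb E\bar zk=\kappa$. We conclude as in (a). ∎

### C.2 Proof of Theorem 1

Let $h(z)=4e^{-|z|^2}-1$ and $H_g=\mathsf W[h(g_a)]$. Then $\mathbb Eh=1$ and $\mathbb E|z|^2h=0$, so $\kappa=-1$. We bound the blocks of $H_g$ relative to $\psi=g/\|g\|$. Each bound holds with high probability.

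First, Proposition 1 gives $H_g=\mathbb 1-J\Lambda J^\dagger+\mathcal O(n^{-1/25})$. The first column of $J$ is $g/\sqrt D$, the other eigenvalues in $\Lambda$ lie in $[0,1/3]$, and $\|J\|=1+o(1)$. Hence
$$
\big(\tfrac23-o(1)\big)P_\perp\le P_\perp H_gP_\perp\le(1+o(1))P_\perp . \tag{C1}
$$

Second, define the residual
$$
r(g)=H_gg=\int k(g_a)|a\rangle,\qquad k(z)=zh(z).
$$
This $k$ is Lipschitz and orthogonal to $1,z,\bar z$. Since $r/\sqrt D$ is the first column of $V_{k(g_a)}$, Lemma 4 gives
$$
\|r(g)\|\le C_1\sqrt{D/n} \tag{C2}
$$
for an absolute constant $C_1$.

Third, $\langle g|H_g|g\rangle=\int4|g_a|^2e^{-|g_a|^2}-\|g\|^2$. The integral has mean $D$ and is $C\sqrt D$-Lipschitz, while $\|g\|^2=D+\mathcal O(\sqrt{nD})$. So $|\langle\psi|H_g|\psi\rangle|\le C\sqrt{n/D}$.

Finally, $\mathcal K_\psi=h(\sqrt D\,g_a/\|g\|)$ differs uniformly from $h(g_a)$ by $\mathcal O(\sqrt{n/D})$. Let $v=P_\perp H_g\psi$, so that $\|v\|^2\le C/n$. The off-diagonal blocks then satisfy
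$$
\pm\big(|v\rangle\langle\psi|+|\psi\rangle\langle v|\big)\le\frac\theta2P_\perp+\frac{2\|v\|^2}{\theta}|\psi\rangle\langle\psi| .
$$
Adding the blocks proves Eq. (3). ∎

## Appendix D: An exact visible parent Hamiltonian

### D.1 Correcting the kernel

We cancel the residual by a weighted least-squares correction, a standard way to build dual certificates [18]. The difficulty is to show that this correction is small in operator norm.

Regard $\mathbb C^D$ as a real space with inner product $(x,y)=\mathrm{Re}\langle x|y\rangle$. Define
$$
\chi(z)=32e^{-3|z|^2},\qquad f_1=|z|^2\chi,\qquad f_2=z^2\chi,
$$
$$
\Psi(z,y)=\chi(z)\,z\,\mathrm{Re}(\bar zy)=\tfrac12\big(f_1(z)y+f_2(z)\bar y\big).
$$
Then $\mathbb Ef_1=2$ and $\mathbb Ef_2=0$. The constants of Proposition 1 are
$$
\kappa_1=\mathbb E\,z\,\partial f_1=-1,\qquad \kappa_2=\mathbb E\,\bar z\,\partial f_2=1 . \tag{D1}
$$
The exponent $3$ is chosen so that $\kappa_1+\kappa_2=0$. This will cancel a feedback term, much as divergence-free functions do in orthogonal message passing [19].

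Consider the real-linear map
$$
T_gw=\int\Psi(g_a,w_a)|a\rangle=\tfrac12\mathsf W[f_1(g_a)]\,w+\tfrac12\mathsf S[f_2(g_a)]\,\bar w .
$$
It is symmetric, has norm at most $C$, and annihilates $ig$. By Proposition 1, with high probability the following holds for all $w$, where $\xi=J^\dagger w$:
$$
\begin{aligned}
(w,T_gw)&=\int\chi(g_a)\big(\mathrm{Re}\,\overline{g_a}w_a\big)^2\\
&=\tfrac12\big(\mathbb Ef_1+o(1)\big)\|w\|^2+\tfrac12\sum_j\lambda_j\big(\kappa_1|\xi_j|^2+\kappa_2\,\mathrm{Re}\,\xi_j^2\big).
\end{aligned}\tag{D2}
$$
For our constants this equals $(1+o(1))\|w\|^2-\sum_j\lambda_j(\mathrm{Im}\,\xi_j)^2$. If $(ig,w)=0$, then $\mathrm{Im}\,\xi_1=0$, and the form is at least $(2/3-o(1))\|w\|^2$.

Let $\Omega$ be the event that $\|g\|\ge\sqrt D/2$, that (C2) holds, and that $T_g\ge1/2$ on the real orthogonal complement of $ig$. It holds with high probability. Since $H_g$ is Hermitian, $(ig,r)=0$. On $\Omega$ there is therefore a unique $w=w(g)$ with
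$$
T_gw=r(g),\qquad(ig,w)=0 .
$$
It satisfies $\|w\|\le R:=2C_1\sqrt{D/n}$. Our kernel is
$$
\mathcal K(a)=h(g_a)-\chi(g_a)\,\mathrm{Re}(\overline{g_a}w_a). \tag{D3}
$$
By construction, $\mathsf W[\mathcal K]g=r-T_gw=0$. By (A1),
$$
\|\mathsf W[\mathcal K]-H_g\|\le C\,\mathcal N(w),\qquad \mathcal N(w):=\big\|\mathsf W[|w_a|]\big\| . \tag{D4}
$$

The bound $\|w\|\le R$ does not make $\mathcal N(w)$ small, because $w$ could concentrate on a few outcomes. We exclude this by a continuation argument in the sets
$$
\Omega_t=\{g\in\Omega:\ t\,\mathcal N(w(g))\le1\},\qquad0<t\le1 .
$$
All constants below are independent of $t$.

### D.2 A Lipschitz extension

Let $\mathcal G$ be the compact group generated by scalar phases, global rotations and complex conjugation. It permutes the rays of the vectors $|a\rangle$ and preserves their measure. For $\tau\in\mathcal G$, we therefore have $r(\tau g)=\tau r(g)$, $T_{\tau g}\tau=\tau T_g$ and $\mathcal N(\tau w)=\mathcal N(w)$. It follows that $\Omega_t$ is invariant and that $w(\tau g)=\tau w(g)$.

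**Lemma 5.** *There is a $C$-Lipschitz, $\mathcal G$-equivariant map $y:\mathbb C^D\to\mathbb C^D$ with $\|y\|\le R$ everywhere and $y=tw$ on $\Omega_t$.*

*Proof.* Take $g,g'\in\Omega_t$, with solutions $w,w'$. Then
$$
T_g(tw-tw')=t\big(r(g)-r(g')\big)-(T_g-T_{g'})\,tw' .
$$
The map $r$ is $C$-Lipschitz. Since $|\Psi(z,y)-\Psi(z',y)|\le C|z-z'||y|$, Eq. (A1) bounds the last term by $Ct\,\mathcal N(w')\|g-g'\|\le C\|g-g'\|$. This controls the component of $tw-tw'$ orthogonal to $ig$.

For the remaining component, use $|(ig,w-w')|=|(i(g-g'),w')|\le R\|g-g'\|$ and $\|g\|\ge\sqrt D/2$. Thus $tw$ is $C$-Lipschitz on $\Omega_t$.

Extend it by Kirszbraun's theorem, and compose with the projection onto the ball of radius $R$. Finally, average $\tau^{-1}y(\tau g)$ over $\tau\in\mathcal G$. These operations preserve the Lipschitz bound and the values on $\Omega_t$. ∎

In particular, $y$ is odd and has mean zero. By concentration, $\mathbb E|y_a|^2\le C$. A union bound over the net gives $\sup_a|y_a|\le C\sqrt n$ with high probability.

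### D.3 Every coordinate is small

**Lemma 6.** *If $\Pr(\Omega_t)\ge1-e^{-n}$, then $\sup_a\mathbb E|y_a|^2\le Cn^{-1/4}$.*

*Proof.* Fix an outcome $a_0$, and let $x$ be $|a_0\rangle$ or $i|a_0\rangle$. Write $F\approx F'$ if $\mathbb E\|F-F'\|^2\le Cn^{-1/4}$, uniformly in $a_0$.

Suppose that $F_a=F(g_a,y_a)$, where $F$ is smooth and $|\nabla F(z,y)|\le C(1+|y|)$. Then
$$
\mathsf W[F_a]\,x\approx\mathsf W[\mathbb EF_a]\,x,\qquad \mathsf S[F_a]\,\bar x\approx\mathsf S[\mathbb EF_a]\,\bar x . \tag{D5}
$$
To see this, apply the Poincaré inequality. The derivative of $F_a$ is a sum of four terms. Each is a coefficient $c_a(g)$, with $\mathbb E|c_a|^2\le C$, times $\gamma_a$, $(dy_g(\gamma))_a$, or the conjugate of one of these. Conditionally on $g$, contraction lets us replace $dy_g(\gamma)$ by $C\gamma$. Now apply (B2), average over $g$, and use Lemma 1(c).

Taking $F=f_1$ and $F=f_2$ in (D5) gives $T_gx\approx x$. Equation (D5) also applies to
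$$
\alpha_a=\partial_z\Psi(g_a,y_a),\qquad\beta_a=\partial_{\bar z}\Psi(g_a,y_a)
$$
and to their conjugates.

Under $g\mapsto e^{i\phi}g$, the variable $\beta_a$ is multiplied by $e^{2i\phi}$, so $\mathbb E\beta_a=0$. Complex conjugation in the basis containing $|a\rangle$ belongs to $\mathcal G$. It conjugates $g_a$ and $y_a$, and hence $\alpha_a$, so $\mathbb E\alpha_a$ is real. Thus $A=\mathsf W[\mathbb E\alpha_a]$ is a deterministic Hermitian matrix.

Consider the odd function $\Phi(g)=(x,\,T_gy-y-Ag)$. Because $T_g$ and $\mathsf S[\beta_a]$ are symmetric,
$$
d\Phi_g(\gamma)=\big(T_gx-x,\ dy_g(\gamma)\big)+\big(\mathsf W[\overline{\alpha_a}]x-Ax+\mathsf S[\beta_a]\bar x,\ \gamma\big).
$$
By (D5) and the Poincaré inequality, $\Phi\approx0$.

Next we show that $(x,T_gy)\approx0$. On $\Omega_t$ we have $T_gy=tr$, and Mehler's bound with Lemma 1(c) gives $r_{a_0}\approx0$. The complement of $\Omega_t$ contributes at most $CR^2e^{-n}\le C(2/e)^n$ to the second moment.

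Combining these two facts for both choices of $x$ gives
$$
y_a\approx-(Ag)_a\quad\text{for every }a. \tag{D6}
$$

It remains to show that $A$ is small. The function $\partial_z\Psi=\frac12(y\,\partial f_1+\bar y\,\partial f_2)$ is real-linear in $y$, with bounded coefficients. Moreover $\mathbb E[(Ag)_a\mid g_a]=A_{aa}g_a$, and $A_{aa}$ is real. Substituting (D6) and using (D1),
$$
\mathbb E\alpha_a=-\tfrac12A_{aa}(\kappa_1+\kappa_2)+\mathcal O(n^{-1/8})=\mathcal O(n^{-1/8}).
$$
Hence $\|A\|\le Cn^{-1/8}$, and (D6) gives $y_a\approx0$. ∎

### D.4 The correction has small operator norm

**Lemma 7.** *If $\Pr(\Omega_t)\ge1-e^{-n}$, then $[\![\mathcal N(y)]\!]\le C(\log n)^{-1/4}$.*

*Proof.* Choose a smooth 1-Lipschitz function $\phi\ge0$ on $\mathbb C$ that vanishes for $|z|\le n^{-1/4}$ and satisfies $|z|-2n^{-1/4}\le\phi(z)\le|z|$. Put $F(g)=\mathsf W[\phi(y_a)]$. Then $\mathcal N(y)\le2n^{-1/4}+\|F\|$, and $\|\mathbb EF\|\le Cn^{-1/8}$ by Lemma 6.

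By the Maurey–Pisier inequality and contraction, it suffices to bound $[\![\mathsf W[c_a\gamma_a]]\!]$ for each fixed $g$, where $c_a=\partial\phi(y_a)$. We have $|c_a|\le1$, and $c_a=0$ unless $|y_a|>n^{-1/4}$. Therefore
$$
\int|c_a|^4\le n^{1/2}R^2\le CDn^{-1/2}.
$$

Let $\ell=\lfloor(\log n)/10\rfloor$. Take $B$ in the range of $\Pi_\ell$ with $\|B\|_2=1$. For fixed $U$, the function $b\mapsto B_{aa}$ has degree at most $\ell$, and its mean square over $b$ is at most $1/D$. Bonami's lemma [20] states that $\mathbb E|f|^4\le9^\ell(\mathbb E|f|^2)^2$ for functions of degree at most $\ell$ on the cube. It gives $\int|B_{aa}|^4\le9^\ell/D$.

For a unit vector $v$, Hölder's inequality now yields
$$
\|\Pi_\ell\mathsf W[c_av_a]\|_2^2=\sup_B\Big|\int c_av_a\overline{B_{aa}}\Big|^2\le C\,3^\ell n^{-1/4}\le Cn^{-1/8}.
$$
Together with (B8) and Lemma 1(a,b), this gives $\sigma(\mathsf W[c_a\gamma_a])^2\le C/\log n$. The second bound of Lemma 2 completes the proof. ∎

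### D.5 Proof of Theorem 2

On $\Omega$ we have $\mathcal N(w)\le\|w\|\le D$, so $\Omega_{1/D}=\Omega$.

Suppose that $\Pr(\Omega_t)\ge1-e^{-n}$ for some $t\le1/2$. By Lemma 7 and Markov's inequality, $\mathcal N(y)\le1/2$ except with probability $e^{-4n}$. Since $y=tw$ on $\Omega_t$,
$$
\Pr(\Omega_{2t})\ge\Pr(\Omega_t)-e^{-4n}.
$$
After $n$ doublings, $\Pr(\Omega_1)\ge1-(C+n)e^{-4n}$. The hypothesis holds at every step, because $(C+n)e^{-4n}\le e^{-n}$.

Now apply Lemmas 5 and 7 with $t=1$. Except with probability $e^{-3n}$, we have (C1), $\mathcal N(w)\le C(\log n)^{-1/4}$ and $\sup_a|w_a|\le C\sqrt n$. The operator $H=\mathsf W[\mathcal K]$ annihilates $\psi$, so $H=P_\perp HP_\perp$. Equations (C1) and (D4) then give Eq. (4).

For the variance, let $S=\mathsf W[\mathcal K^2]\ge0$. By (D3), $\|S\|\le Cn$. Since $\chi|z|^2$ is bounded,
$$
\langle\psi|S|\psi\rangle\le C+\frac CD\int|w_a|^2\le C .
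$$
Therefore $S\le2\langle\psi|S|\psi\rangle\,|\psi\rangle\langle\psi|+2P_\perp SP_\perp\le C(\mathbb 1+nP_\perp)$. Finally, $\mathrm{Var}_\rho[\mathcal K]\le\mathrm{tr}(\rho S)$. ∎

## Appendix E: Number of measurements

### E.1 Proof of Theorem 3

Choose $\theta>0$ so that $3d:=\frac23-\theta-(1+\theta)s$ is positive. Accept when the estimated mean score is below $\big((1+\theta)s+\frac32d\big)\epsilon$.

If $\epsilon\ge C_\theta/(dn)$, use the kernel (2). By Theorem 1, under either hypothesis the mean lies on the correct side of the threshold, at distance at least $d\epsilon/2$. The scores lie in $[-1,3]$, so Hoeffding's inequality gives Eq. (5).

If $\epsilon<C_\theta/(dn)$, use the kernel of Theorem 2. Let $\epsilon_\rho$ be the infidelity of $\rho$. Under either hypothesis the mean lies on the correct side, at distance at least $\max(\epsilon,\epsilon_\rho)/C$. The ratio of the variance to the squared distance is at most
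$$
C\,\frac{1+n\epsilon_\rho}{\max(\epsilon,\epsilon_\rho)^2}\le C\Big(\frac1{\epsilon^2}+\frac n\epsilon\Big)\le\frac C{\epsilon^2}.
$$
The median-of-means estimator gives Eq. (5). A union bound handles $M$ targets. ∎

### E.2 Dependence on precision

Compare $|\psi\rangle\langle\psi|$ with $(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon\mathbb 1/D$, which has infidelity $\epsilon(1-1/D)$. Put $x_a=D|\psi_a|^2$. The squared Hellinger distance between the two outcome distributions is at most
$$
\frac{\epsilon^2}{D}\int\frac{(1-x_a)^2}{x_a+\epsilon}.
$$
For Haar-random $\psi$, the variable $x_a$ has mean 1 and density at most 1. So this expression has mean at most $\epsilon^2[1+\log(1+1/\epsilon)]$. By Markov's inequality, for 99% of targets our measurement needs $\Omega\big(1/(\epsilon^2\log(2/\epsilon))\big)$ copies to distinguish the two states.

## Appendix F: Random circuits

We use the following result [21]. Nearest-neighbor random circuits with $\mathrm{poly}(n,t)$ Haar-random two-qubit gates produce states whose moment $\mathbb E(|\psi\rangle\langle\psi|)^{\otimes t}$ is within $2^{-t}$ of its Haar value in trace norm.

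*Proof of Corollary 1.* The plan is to detect a failure of Eq. (3) by a polynomial in $|\psi\rangle\langle\psi|$.

Write the two inequalities in Eq. (3) as $A(\psi)\le0$, where $A$ is the direct sum of the two differences, divided by 10. Then $\|A\|\le1/2$ for every $\psi$. Let $k=32n^3$ and $\ell=2k$, and define the polynomial
$$
q(x)=\Pr\Big[\mathrm{Bin}\big(k,\tfrac{1+x}2\big)\ge k\big(\tfrac12+\tfrac1{4n}\big)\Big]^2 .
$$
It has degree at most $\ell$, is nonnegative on $\mathbb R$, and has coefficients whose absolute values sum to at most $2^\ell$. It is at most 1 on $[-1,1]$. By Hoeffding's inequality, it is at most $e^{-4n}$ on $[-1,0]$ and at least $1/2$ on $[1/n,1]$. Theorem 1 therefore gives
$$
\mathbb E_{\rm Haar}\,\mathrm{tr}\,q(A)\le CDe^{-3n}.
$$

We next replace the exponential in Eq. (2) by a polynomial. With $\nu=\ell/(\ell+1)$, the Laguerre generating function gives $e^{-x}=(1-\nu)\sum_j\nu^jL_j(x/\ell)$. Since $|L_j(x)|\le e^{x/2}$ for $x\ge0$, keeping the first $d=10\ell^2$ terms leaves an error of at most $\nu^de^{x/(2\ell)}$.

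Let $\tilde A$ be the resulting approximation to $A$. With $x_a=D|\psi_a|^2$,
$$
\Delta:=\|\tilde A-A\|\le\nu^d\int e^{x_a/(2\ell)} .
$$
Under the Haar measure, $\mathbb Ex_a^j\le j!$, so $(\mathbb E\Delta^\ell)^{1/\ell}\le2D\nu^d\le2De^{-9\ell}$. It follows that
$$
\mathbb E_{\rm Haar}\big|\mathrm{tr}\,q(\tilde A)-\mathrm{tr}\,q(A)\big|\le2D\,2^\ell\,\mathbb E\big[(1+\Delta)^\ell-1\big]\le e^{-4n}.
$$

Both $\mathrm{tr}\,q(\tilde A)$ and $\int x_a^{20n}$ are nonnegative polynomials in $|\psi\rangle\langle\psi|$. Their degrees are $\mathrm{poly}(n)$, and the absolute values of their coefficients sum to $2^{\mathrm{poly}(n)}$. For a sufficiently large polynomial $t$, their expectations over random circuits are therefore at most $e^{-2n}$ and $2D\,(20n)!$, respectively.

The first bound shows that $\mathrm{tr}\,q(\tilde A)<1/2$, except with probability $2e^{-2n}$.

For the second, note that $x_a$ is $2nD$-Lipschitz in $U$. If $x_a>40n+1$ somewhere, then $x_a>40n$ on a set of measure at least $(nD)^{-3}/C$. By Markov's inequality, this has probability at most $Cn^3D^42^{-20n}$.

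Outside these two events, $\Delta\le1/n$ and the spectrum of $\tilde A$ lies in $[-1,1/n)$. Hence $A\le2/n$, which is Eq. (3) with $C_\theta+20$ in place of $C_\theta$. ∎

## Appendix G: Fisher information

*Proof of Corollary 2.* It suffices to treat each direction in parameter space. Let $w$ be the tangent vector, with the phase of the family chosen so that $\langle\psi|w\rangle=0$. The quantum Fisher information is $4\|w\|^2$. For any $\nu>0$, the Fisher information of our measurement is
$$
4\int\frac{(\mathrm{Re}\,\overline{g_a}w_a)^2}{|g_a|^2}\ \ge\ 4\int\frac{(\mathrm{Re}\,\overline{g_a}w_a)^2}{|g_a|^2+\nu}.
$$
Equation (D2) also holds for $\chi(z)=1/(|z|^2+\nu)$, because the corresponding $f_1$ and $f_2$ satisfy the hypotheses of Proposition 1. As $\nu\to0$, we have $\mathbb Ef_1\to1$, $\kappa_1\to0$ and $\kappa_2\to1$.

Now $\xi_1=0$, and $\lambda_j\le1/3$ for $j\ge2$. For a small fixed $\nu$ and large $n$, the right side is therefore at least $4\big(\frac12-\frac16-\theta\big)\|w\|^2$. This proves the lower bound.

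For optimality, consider rotations of the first qubit generated by $X$, $Y$ and $Z$. At a typical state, each has quantum Fisher information $4-o(1)$. In any product basis, the outcomes of the other qubits do not depend on these rotations. They leave the first qubit in a pure state, with some Bloch vector $v$. Measuring it along $u$ gives three Fisher informations whose sum is at most
$$
\frac{4|u\times v|^2}{1-(u\cdot v)^2}=4 .
$$
After averaging over outcomes and bases, one of the three is at most $4/3$. ∎
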